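\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\OL}{\mathrm{OL}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\pdet}{pdet}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\Var}{Var}

\title{Online Active Regression by Leaving One Out}
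\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online active regression, $n$ data points in $\R^d$ arrive one at a time and the learner must decide on the spot which labels to pay for. Chen, Li and Sun showed that $\tilde{\cO}(\eps^{-1}d\log(n\kappa))$ labels suffice for a $(1+\eps)$-approximate solution under the $\ell_p$ loss, where $p\in(1,2]$ and $\kappa$ is a condition number. We give a short, self-contained proof of this theorem, using a simpler algorithm. The proof needs no chaining, no nets and no $\ell_p$ subspace embedding. It compares the leave-one-out loss with the training loss through one elementary inequality, and the deepest result it cites is the matrix Chernoff bound. It also improves the number of queries to $\cO(d(\log d+1/\eps)\log(n\kappa)\log(1/\delta))$ for failure probability $\delta$.
\end{abstract}

\section{Introduction}

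Given data points $a_1,\dots,a_n\in\R^d$, which form the rows of a matrix $A$, and a vector of labels $b\in\R^n$, the $\ell_p$-regression problem asks to minimize $\norm{Ax-b}_p$. In \emph{active regression} the labels are hidden, and one wishes to read few of them and still find $\tilde x$ with
\begin{equation}\label{eqn:goal}
\norm{A\tilde x-b}_p^p\le(1+\eps)\min_x\norm{Ax-b}_p^p .
\end{equation}
For $p=2$, the query complexity is $\Theta(d/\eps)$~\cite{CP19}. For $p=1$, it is $\tilde\Theta(d/\eps^2)$~\cite{CD21,PPP21}. For $p\in(1,2)$, Musco, Musco, Woodruff and Yasuda~\cite{MMWY} proved the nearly tight bound $\cO(\eps^{-1}d\log^2d\log(d/\eps))$ by sampling according to Lewis weights~\cite{Lewis,CP15}.

In the \emph{online setting} the rows are revealed in order, and each is kept or dropped for good when it arrives. Row sampling in this model was developed in~\cite{CMP} for $p=2$, in~\cite{BDM} for $p=1$ and by Woodruff and Yasuda~\cite{WYa} for all $p$.

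Chen, Li and Sun~\cite{CLS} studied \emph{online active regression}, where a label can be queried only when its row arrives. Their main theorem~\cite[Theorem~5.7]{CLS} says that for fixed $p\in(1,2]$ a $(1+\eps)$-approximate solution can be found, with probability at least $1-\delta$, using
\begin{equation}\label{eqn:CLS}
m=\cO\left(\frac d\eps\log^2d\,\log^2\frac{d}{\delta\eps}\cdot\log\frac{n\kappa^{\OL}(A)}{\delta}\,\log^2\frac1\delta\right)
\end{equation}
queries and $\cO(md)$ words of space, where $\kappa^{\OL}(A)$ is the online condition number. For $p=2$ a solution is available for each prefix of the stream, and $\kappa^{\OL}(A)$ is replaced by $\norm A_2/\sigma$, where $\sigma>0$ is the least singular value of the first $d$ rows. The range $p>2$ was later treated in~\cite{WYb}.

The proof in~\cite{CLS} builds on~\cite{MMWY}. It finds a constant-factor solution, separates the large coordinates of the residual, and controls the rest uniformly in $x$ by Dudley's integral and entropy estimates for subspaces of $\ell_p$. An iteration of $\log\log(1/\eps)$ rounds then turns $1/\eps^2$ into $1/\eps$. In addition, a second level of sampling removes factors of $\log n$, a compression tree maintains the weights, and a martingale argument handles $p=2$. The weights of~\cite{WYa} make the tree unnecessary, but the sampling analysis there also rests on chaining. To our knowledge, so does every earlier proof of a query bound that is nearly linear in $d$ for $p\in(1,2)$.

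\paragraph{Our Results.}
We prove all the guarantees of \cite[Theorem~5.7]{CLS}, in the same model, for a shorter algorithm that is the same for every $p\in(1,2]$. It makes
\[
\cO\left(d\left(\log d+\frac1{(p-1)\eps}\right)\log(n\kappa)\log\frac1\delta\right)
\]
queries, where $\kappa$ is at most each of the two condition numbers above. Since the dependence on $p$ is explicit, the result of~\cite{CLS} for $p=1$ follows by taking $p$ close to $1$. The same proof shows that $\cO(d\log d+d/\eps)$ queries suffice offline for fixed $p\in(1,2]$.

The simplification comes from never showing that the sample approximates the loss for all $x$ at once. We prove one deterministic inequality (Lemma~\ref{lem:main}), which bounds the change in the loss of a single row in terms of the total excess loss. Applied to the sample, it shows that the leave-one-out loss is close to the training loss, and this gives~\eqref{eqn:goal} with constant probability. Applied to the whole data set, it is the variance bound needed to raise this probability to $1-\delta$.

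Several ingredients are borrowed. The online weights are those of Woodruff and Yasuda~\cite{WYa}, and their sum is bounded by the determinant argument of~\cite{CMP,WYa}, which we include in full. Bounding a risk by resampling one point is the method of algorithmic stability~\cite{BE02}. The closest uses of it that we know are by Gonen and Shalev-Shwartz~\cite{GS} and by Agarwal and Gonen~\cite{AG}, who bound stability by leverage scores for losses that are both Lipschitz and strongly convex. For least squares, exact leave-one-out formulae appear in the analysis of volume sampling~\cite{DW18}. Selecting a candidate by a median is also standard; see, e.g.,~\cite{HS16}. Our contribution is Lemma~\ref{lem:main} and its use to obtain relative error for the loss $|y|^p$, which for $p\in(1,2)$ is neither Lipschitz nor strongly convex.

\section{Preliminaries}

\paragraph{Notation.}
Throughout, $p\in(1,2]$, $q=p/(p-1)\ge2$, $\eps\in(0,1)$ and $\delta\in(0,1/2)$. Logarithms inside $\cO(\cdot)$ are taken to be at least $1$. We write $A^{(t)}$ and $b^{(t)}$ for the first $t$ rows of $A$ and $b$, and $A_S$ for the rows indexed by $S\subseteq[n]$. As in~\cite{CLS}, the input is fixed in advance, a word holds a real number, and regression problems on stored rows are solved exactly. A zero row of $A$ only adds a constant to the loss and can be skipped, so we assume that there are none.

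We write $M^\dagger$ for the Moore--Penrose inverse. For $M\succeq0$, we write $\pdet M$ for the product of the nonzero eigenvalues, with $\pdet 0=1$. Recall that for $c>0$ we have $vv^\top\preceq cM$ if and only if $v\in\range M$ and $v^\top M^\dagger v\le c$.

\paragraph{Condition numbers.}
Let $I$ be the set of indices $t$ such that $a_t$ is not in the span of the earlier rows. Then $r=|I|$ is the rank of $A$. Put
\[
\kappa=\norm A_2\norm{A_I^\dagger}_2 .
\]
The online condition number in~\cite{CLS} is $\kappa^{\OL}(A)=\norm A_2\max_{\emptyset\ne S\subseteq[n]}\norm{A_S^\dagger}_2$, so $\kappa\le\kappa^{\OL}(A)$. If the first $d$ rows have least singular value $\sigma>0$, then $I=[d]$ and $\kappa=\norm A_2/\sigma$.

\paragraph{Lewis weights.}
As in~\cite{JLS,WYa}, only one half of the equation that defines Lewis weights is needed.

\begin{definition}[One-sided Lewis weights]\label{def:lewis}
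Given $w_1,\dots,w_n>0$, let $v_i=w_i^{-1/p}a_i$ and $M=\sum_iw_iv_iv_i^\top$. The $w_i$ are \emph{one-sided Lewis weights} of $A$ if $v_iv_i^\top\preceq M$ for all $i$.
\end{definition}

The usual $\ell_p$ Lewis weights are the case where $v_i^\top M^\dagger v_i=1$ for all $i$; they sum to $r$.

\paragraph{Sampling.}
A \emph{sample} with probabilities $\pi_1,\dots,\pi_n\in(0,1]$ is a random vector $s$ with independent coordinates, where $s_i=1/\pi_i$ with probability $\pi_i$ and $s_i=0$ otherwise. For any $s\in[0,\infty)^n$, define
\[
f_i(x)=|a_i^\top x-b_i|^p,\qquad F_s(x)=\sum_is_if_i(x),\qquad G_s(x)=F_s(x)-F_s(x_s),
\]
where $x_s$ is the minimizer of $F_s$ of least Euclidean norm. When $s$ is the all-ones vector, we write $F$, $G$ and $x^*$, and we put $\OPT=F(x^*)$. Thus~\eqref{eqn:goal} reads $G(\tilde x)\le\eps\,\OPT$.

Apart from textbook scalar inequalities, the only result we quote is the following.

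\begin{lemma}[Matrix Chernoff bound {\cite[Theorem~1.1]{Tropp}}]\label{lem:chernoff}
Let $X_1,\dots,X_N$ be independent random $r\times r$ matrices with $0\preceq X_i\preceq\beta^{-1}I_r$ and $\sum_i\E X_i=I_r$. Then $\sum_iX_i\succeq\frac12I_r$ with probability at least $1-re^{-\beta/8}$.
\end{lemma}

\section{Algorithms and Main Results}

Algorithm~\ref{alg:main} computes a weight for each row deterministically from one $d\times d$ matrix, and uses these weights to draw $2k$ independent samples. The first $k$ samples each propose a solution, and the other $k$ choose among the proposals. The algorithm does not need to know $n$ or $\kappa$.

\begin{algorithm}[ht]
\caption{Online active $\ell_p$-regression}\label{alg:main}
\textbf{Initialize:} $\eta=\eps/200$, $\beta=16q/\eta+8\ln d$ and $M_0=0$. Let $k$ be the least odd positive integer with $(k+2)e^{-k/8}\le\delta$.
\begin{algorithmic}[1]
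\For{each arriving row $a_t$}
  \State $w_t\gets\min\{1,(a_t^\top M_{t-1}^\dagger a_t)^{p/2}\}$ if $a_t\in\range M_{t-1}$, and $w_t\gets1$ otherwise
  \State $M_t\gets M_{t-1}+w_t^{1-2/p}a_ta_t^\top$
  \State $\pi_t\gets\min\{1,\beta w_t\}$
  \State for each $j\in[2k]$ independently, $s^{(j)}_t\gets1/\pi_t$ with probability $\pi_t$, and $s^{(j)}_t\gets0$ otherwise
  \State if some $s^{(j)}_t$ is nonzero, \textbf{query} $b_t$ and store $a_t$, $b_t$ and the nonzero $s^{(j)}_t$
\EndFor
\end{algorithmic}
\textbf{Output (at any time):} among $x_{s^{(1)}},\dots,x_{s^{(k)}}$, a vector $x$ for which the median of $G_{s^{(k+1)}}(x),\dots,G_{s^{(2k)}}(x)$ is least.
\end{algorithm}

\subsection{The case \texorpdfstring{$p\in(1,2]$}{1<p<=2}}

\begin{theorem}[Main result]\label{thm:main}
Let $A\in\R^{n\times d}$, $b\in\R^n$, $p\in(1,2]$ and $T\in[n]$. With probability at least $1-\delta$, the output $\tilde x^{(T)}$ of Algorithm~\ref{alg:main} at time $T$ satisfies
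\begin{equation}\label{eqn:prefix}
\norm{A^{(T)}\tilde x^{(T)}-b^{(T)}}_p^p\le(1+\eps)\min_{x\in\R^d}\norm{A^{(T)}x-b^{(T)}}_p^p,
\end{equation}
and over the whole stream the algorithm makes at most
\[
m=\cO\left(d\left(\log d+\frac1{(p-1)\eps}\right)\log(n\kappa)\log\frac1\delta\right)
\]
queries and uses $\cO(md)$ words of space. The implied constants are absolute.
\end{theorem}

Inequality~\eqref{eqn:prefix} implies the same inequality without the $p$-th powers. Since $\kappa\le\kappa^{\OL}(A)$, the choice $T=n$ gives the first half of \cite[Theorem~5.7]{CLS}.

\subsection{The case \texorpdfstring{$p=2$}{p=2}}

The second half of \cite[Theorem~5.7]{CLS} needs no separate argument: there $\kappa=\norm A_2/\sigma$, and Theorem~\ref{thm:main} applies to each $T$. (The input-sparsity running time of \cite[Theorem~3.5]{CLS} is not part of that theorem, and we do not reprove it. A direct implementation of our loop takes $\cO(d^3+k)$ time per row.)

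The failure probability above refers to one given $T$. One may ask for a single event on which all the outputs are correct. This costs a doubly logarithmic factor, and that factor is necessary.

\begin{proposition}\label{prop:all}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Let $p\in(1,2]$. Given an upper bound $N\ge n\kappa$, the conclusion of Theorem~\ref{thm:main} can be achieved for all $T$ simultaneously, with $\log\frac{d\log N}{\eps\delta}$ in place of $\log\frac1\delta$.
\item Let $p=2$, $\eps=1/100$ and $\delta=1/4$, and fix $d$. Any algorithm whose outputs are within a factor $1+\eps$ of the optimal norm for all $T$ simultaneously needs $\Omega(\log n\log\log n)$ queries, even when $\norm A_2/\sigma\le\sqrt n$.
\end{enumerate}
\end{proposition}

In the setting of (ii), the bound in~\cite{CLS} is $\cO(\log n)$. Their statement must therefore also be read for each given $T$. Proposition~\ref{prop:all} is not needed for Theorem~\ref{thm:main} and is proved in Appendix~\ref{sec:all}.

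\subsection{The case \texorpdfstring{$p=1$}{p=1}}

The following consequence of our proof recovers \cite[Theorem~3.8]{CLS}.

\begin{corollary}\label{cor:one}
Given $n\ge d$, Algorithm~\ref{alg:main} can be run so that, with probability at least $1-\delta$, it returns $\tilde x$ with $\norm{A\tilde x-b}_1\le(1+\eps)\min_x\norm{Ax-b}_1$, using $m=\cO(\eps^{-2}d\log n\log\kappa^{\OL}(A)\log(1/\delta))$ queries and $\cO(md)$ words of space.
\end{corollary}

\section{Proofs of the Main Results}

The idea is as follows. The training loss $F_s(x_s)$ is at most $F_s(x^*)$, whose mean is $\OPT$. The true loss $F(x_s)$ has the same mean as the leave-one-out loss, in which each sampled row is evaluated at a solution computed after redrawing that row's coin. It is therefore enough to show that the leave-one-out loss is at most $1+\cO(\eps)$ times the training loss. This turns out to hold for every $b$, as soon as the sample retains half of the matrix $M$.

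We first deal with the weights, which are the only place where the online model matters.

\subsection{Sum of Online Lewis Weights}

\begin{lemma}\label{lem:weights}
For every $T$, the numbers $w_1,\dots,w_T$ in Algorithm~\ref{alg:main} are one-sided Lewis weights of $A^{(T)}$. Moreover, $W:=\sum_{t=1}^nw_t\le r+2r\log_2(n\kappa/r)$.
\end{lemma}

\begin{proof}
With $v_t=w_t^{-1/p}a_t$ we have $M_t=M_{t-1}+w_tv_tv_t^\top$, and $\range M_t$ is the span of $a_1,\dots,a_t$. If $w_t=1$, then $v_tv_t^\top\preceq M_t$. If $w_t<1$, then $v_t\in\range M_{t-1}$ and $v_t^\top M_{t-1}^\dagger v_t=1$, so $v_tv_t^\top\preceq M_{t-1}$. The first claim follows because the matrices $M_t$ increase.

For $t\notin I$ we have $v_t^\top M_{t-1}^\dagger v_t\ge1$, so step $t$ multiplies $\pdet$ by $1+w_tv_t^\top M_{t-1}^\dagger v_t\ge1+w_t\ge2^{w_t}$. For $t\in I$ we have $w_t=1$, and a Schur complement shows that step $t$ multiplies $\pdet$ by the squared distance from $a_t$ to the span of the earlier rows. The product of these squared distances is $\det(A_IA_I^\top)$. Hence $M=M_n$ satisfies
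\[
\pdet M\ge2^{W-r}\det(A_IA_I^\top)\ge2^{W-r}\norm{A_I^\dagger}_2^{-2r}.
\]
On the other hand, taking powers of $M$ on its range and using H\"older's inequality in an eigenbasis,
\[
\tr M^{p/2}=\sum_iw_i\,v_i^\top M^{p/2-1}v_i\le\sum_iw_i(v_i^\top M^\dagger v_i)^{1-p/2}\norm{v_i}_2^p\le\sum_i\norm{a_i}_2^p\le n\norm A_2^p .
\]
By the AM--GM inequality, $\pdet M\le(n\norm A_2^p/r)^{2r/p}\le(n\norm A_2/r)^{2r}$. The two bounds give $2^{W-r}\le(n\kappa/r)^{2r}$.
\end{proof}

\subsection{The Loss of a Single Row}

Let $\phi(y)=|y|^p$. We use the curvature of $\phi$ through its usual dual form, the smoothness of $|\cdot|^q$.

\begin{lemma}\label{lem:scalar}
For all $y,z,u\in\R$ and $|\alpha|\le1/q$,
\[
\bigl(\phi'(y)+\alpha\phi'(z)\bigr)u\le\phi(y+u)-\phi(y)+2q\alpha^2\bigl(\phi(y)+\phi(z)\bigr).
\]
\end{lemma}

\begin{proof}
Let $\xi=\phi'(y)/p$ and $\zeta=\phi'(z)/p$. Then $|\xi|^q=\xi y=\phi(y)$ and $|\zeta|^q=\phi(z)$, and the derivative of $|\cdot|^q$ at $\xi$ is $qy$. Also
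\[
\zeta^2(|\xi|+|\alpha\zeta|)^{q-2}\le(1+1/q)^{q-2}\max\{|\xi|,|\zeta|\}^q\le e\bigl(\phi(y)+\phi(z)\bigr).
\]
Apply Young's inequality and then Taylor's theorem, noting that $(p-1)q=p$ and $(p-1)(q-1)=1$:
\begin{align*}
p(\xi+\alpha\zeta)(y+u)&\le\phi(y+u)+(p-1)|\xi+\alpha\zeta|^q\\
&\le\phi(y+u)+(p-1)\phi(y)+p\alpha\zeta y+\frac{eq}2\alpha^2\bigl(\phi(y)+\phi(z)\bigr).
\end{align*}
Now subtract $p(\xi+\alpha\zeta)y=p\phi(y)+p\alpha\zeta y$ from both sides.
\end{proof}

Fix any one-sided Lewis weights $w_i$ of $A$, with $v_i$ and $M$ as in Definition~\ref{def:lewis}. Call $s\in[0,\infty)^n$ \emph{good} if
\[
H_s:=\sum_is_iw_iv_iv_i^\top\succeq\tfrac12M .
\]
The all-ones vector is good, and a good vector stays good when a coordinate is increased.

\begin{lemma}[Main lemma]\label{lem:main}
Let $s$ be good. There are $h_1,\dots,h_n\ge0$ with $\sum_is_ih_i\le2F_s(x_s)$ such that for all $i\in[n]$ and $x\in\R^d$,
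\[
\bigl(f_i(x)-f_i(x_s)\bigr)^2\le16q\,w_i\,\bigl(f_i(x)+h_i\bigr)\,G_s(x).
\]
\end{lemma}

\begin{proof}
Let $c_j=s_jw_j$ and $K_{ij}=K_{ji}=v_i^\top H_s^\dagger v_j$. Since $v_iv_i^\top\preceq2H_s$ for every $i$,
\begin{equation}\label{eqn:kernel}
\sum_jc_jK_{ij}v_j=v_i,\qquad\sum_jc_jK_{ij}^2=K_{ii}\le2,\qquad|K_{ij}|\le\sqrt{K_{ii}K_{jj}}\le2 .
\end{equation}
Define
\[
h_i=f_i(x_s)+\frac{w_i}2\sum_jK_{ij}^2\,s_jf_j(x_s).
\]
The middle part of~\eqref{eqn:kernel}, with $i$ and $j$ exchanged, gives $\sum_is_ih_i\le2F_s(x_s)$.

Fix $i$ and $x$. Put $y_j=w_j^{-1/p}(a_j^\top x_s-b_j)$ and $u_j=v_j^\top(x-x_s)$, so that $f_j(x_s)=w_j\phi(y_j)$ and $f_j(x)=w_j\phi(y_j+u_j)$. Let
\[
\Delta=\phi(y_i+u_i)-\phi(y_i),\qquad B=\frac{f_i(x)+h_i}{w_i}=\phi(y_i+u_i)+\phi(y_i)+\frac12\sum_jc_jK_{ij}^2\phi(y_j).
\]
We must show that $\Delta^2\le16qB\,G_s(x)$. Since $|\Delta|\le B$, we may assume that $B>0$. By the mean value theorem, $\Delta=\phi'(z)u_i$ for some $z$ between $y_i$ and $y_i+u_i$, and then $\phi(z)\le\phi(y_i+u_i)+\phi(y_i)$.

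Let $\lambda=\Delta/(8qB)$, so that $|\lambda K_{ij}|\le1/q$. Apply Lemma~\ref{lem:scalar} to $(y_j,z,u_j)$ with $\alpha=\lambda K_{ij}$, multiply by $c_j$ and sum over $j$. On the left, $\sum_jc_j\phi'(y_j)u_j=0$ because $\nabla F_s(x_s)=0$, and $\sum_jc_jK_{ij}u_j=u_i$ by~\eqref{eqn:kernel}. We obtain
\[
\lambda\Delta\le G_s(x)+2q\lambda^2\sum_jc_jK_{ij}^2\bigl(\phi(y_j)+\phi(z)\bigr)\le G_s(x)+4q\lambda^2B .
\]
Finally, $\lambda\Delta-4q\lambda^2B=\Delta^2/(16qB)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\eta$ and $\beta$ be as in Algorithm~\ref{alg:main}. In the next two lemmas, $s$ is a sample with probabilities $\pi_i\ge\min\{1,\beta w_i\}$, and $\chi(s)$ is the indicator that $s$ is good.

\begin{lemma}[Leaving one out]\label{lem:loo}
It holds that $\E\chi(s)\ge1-\eta$ and $(1-3\eta)\,\E[\chi(s)F(x_s)]\le\E F_s(x_s)$.
\end{lemma}

\begin{proof}
On $\range M$, the matrices $s_iw_iM^{-1/2}v_iv_i^\top M^{-1/2}$ have means that sum to the identity. Those with $\pi_i<1$ have norm at most $s_iw_i\le1/\beta$. The others are deterministic and can be split into equal pieces of norm at most $1/\beta$. By Lemma~\ref{lem:chernoff}, $s$ fails to be good with probability at most $de^{-\beta/8}=e^{-2q/\eta}\le\eta$.

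Let $s^i$ be $s$ with its $i$-th coordinate replaced by an independent copy, and let $L=\sum_is_if_i(x_{s^i})$. The vector $s^i$ has the law of $s$ and is independent of $s_i$, which has mean $1$. If $s_i>0$, then $s^i\le s$ coordinatewise, so $\chi(s^i)\le\chi(s)$. Therefore
\[
\E[\chi(s)F(x_s)]=\sum_i\E[s_i\,\chi(s^i)f_i(x_{s^i})]\le\E[\chi(s)L].
\]
It remains to show that $(1-3\eta)L\le F_s(x_s)$ whenever $s$ is good. For such $s$ and each $i$ with $s_i>0$, we claim that
\begin{equation}\label{eqn:stable}
D_i:=f_i(x_{s^i})-f_i(x_s)\le\eta\bigl(f_i(x_{s^i})+h_i\bigr).
\end{equation}
We may assume that $D_i>0$. Then $s^i\ne s$, so $\pi_i<1$, $s_iw_i\le1/\beta$ and $F_s=F_{s^i}+s_if_i$. As $x_{s^i}$ minimizes $F_{s^i}$, we get $G_s(x_{s^i})\le s_iD_i$. Lemma~\ref{lem:main} now yields $D_i^2\le(16q/\beta)(f_i(x_{s^i})+h_i)D_i$, which proves~\eqref{eqn:stable}.

Multiplying~\eqref{eqn:stable} by $s_i$ and summing gives $L-F_s(x_s)\le\eta(L+2F_s(x_s))$. Hence $F_s(x_s)\ge\frac{1-\eta}{1+2\eta}L\ge(1-3\eta)L$.
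\end{proof}

It follows that one sample usually produces an accurate solution, and usually tells an accurate solution from an inaccurate one.

\begin{lemma}\label{lem:one-sample}
Let $x\in\R^d$ be fixed.
\begin{enumerate}[label=(\roman*)]
\item With probability at least $2/3$, $G(x_s)\le\eps\,\OPT/10$.
\item If $G(x)\le\eps\,\OPT/10$, then $G_s(x)\le\eps\,\OPT/2$ with probability at least $3/4$.
\item If $G(x)>\eps\,\OPT$, then $G_s(x)>\eps\,\OPT/2$ with probability at least $3/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $\E F_s(x_s)\le\E F_s(x^*)=\OPT$, Lemma~\ref{lem:loo} gives
\[
\E[\chi(s)G(x_s)]\le\frac{\OPT}{1-3\eta}-(1-\eta)\OPT\le5\eta\,\OPT=\frac{\eps\,\OPT}{40}.
\]
By Markov's inequality, the claim fails with probability at most $1/4+\eta<1/3$.

(ii) Since $F(x_s)\ge\OPT$, Lemma~\ref{lem:loo} gives $\E F_s(x_s)\ge(1-3\eta)(1-\eta)\OPT\ge(1-4\eta)\OPT$. Hence $\E G_s(x)\le G(x)+4\eta\,\OPT\le\eps\,\OPT/8$, and Markov's inequality applies because $G_s\ge0$. (If $\OPT=0$, the nonnegative variables in (i) and (ii) have mean zero, so they vanish almost surely.)

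(iii) We have $G_s(x)\ge Z:=F_s(x)-F_s(x^*)$ and $\E Z=G(x)$. Also $\Var s_i=1/\pi_i-1\le1/(\beta w_i)$. By Lemma~\ref{lem:main} for the all-ones vector,
\[
\Var Z\le\sum_i\frac{(f_i(x)-f_i(x^*))^2}{\beta w_i}\le\eta\bigl(F(x)+2\,\OPT\bigr)G(x)\le\frac{G(x)^2}{50},
\]
where the last step uses $F(x)+2\,\OPT=G(x)+3\,\OPT\le4G(x)/\eps$. By Chebyshev's inequality, $Z>G(x)/2>\eps\,\OPT/2$ with probability at least $1-4/50$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The weights are deterministic, so at time $T$ the algorithm holds $2k$ independent samples of $(A^{(T)},b^{(T)})$. By Lemma~\ref{lem:weights}, Lemma~\ref{lem:one-sample} applies to each of them, with $G$ and $\OPT$ referring to this prefix.

By (i), except with probability $3^{-k}$, some candidate $x$ has $G(x)\le\eps\,\OPT/10$. Condition on the $k$ candidates. By (ii), (iii) and Hoeffding's inequality, except with probability $ke^{-k/8}$, every candidate with $G(x)\le\eps\,\OPT/10$ has median at most $\eps\,\OPT/2$ and every candidate with $G(x)>\eps\,\OPT$ has median greater than $\eps\,\OPT/2$. The output then satisfies $G(\tilde x^{(T)})\le\eps\,\OPT$, which is~\eqref{eqn:prefix}.

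The number of nonzero $s^{(j)}_t$ over the whole stream is a sum of independent indicators with mean at most $2k\beta W$, and $W\ge w_1=1$. By the Chernoff bound, it exceeds $4k\beta W$ with probability at most $e^{-2k\beta W/3}\le e^{-k}$. This number bounds the number of queries, and $4k\beta W\le m$ by Lemma~\ref{lem:weights} and $k=\cO(\log(1/\delta))$. The algorithm keeps the current $M_t$, the sampled rows and $2k$ minimizers, which take $\cO(md)$ words. The total failure probability is at most $(k+2)e^{-k/8}\le\delta$.
\end{proof}

\begin{remark}
With the usual Lewis weights, Lemma~\ref{lem:one-sample}(i) shows that solving a single sample of expected size $\cO(d\log d+qd/\eps)$ achieves~\eqref{eqn:goal} with probability at least $2/3$. This is the offline bound stated in the introduction.
\end{remark}

\subsection{Proof of Corollary~\ref{cor:one}}

Run Algorithm~\ref{alg:main} with accuracy $\eps/4$ and with $p$ such that $q=\max\{2,4\eps^{-1}\ln n\}$. For $y\in\R^n$ we have $\norm y_p\le\norm y_1\le n^{1/q}\norm y_p\le e^{\eps/4}\norm y_p$. The output is thus optimal in $\ell_1$ up to a factor $e^{\eps/4}(1+\eps/4)\le1+\eps$. As above, there are at most $4k\beta W$ queries, where now $\beta=\cO(\eps^{-2}\log n)$.

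Taking $S=\{i\}$ in the definition of $\kappa^{\OL}$ shows that every nonzero row has $\norm{a_i}_2\ge\norm A_2/\kappa^{\OL}(A)$. Since $\sum_i\norm{a_i}_2^2\le r\norm A_2^2$, there are at most $r\,\kappa^{\OL}(A)^2$ such rows. Lemma~\ref{lem:weights} then gives $W\le r+6r\log_2\kappa^{\OL}(A)$, and the claimed bounds follow. \qed

\section{Conclusion}

Online active $\ell_p$-regression for $p\in(1,2]$ can be analysed without approximating the loss uniformly. A constant-factor spectral lower bound on the sample makes its minimizer stable, and stability gives the rate $1/\eps$ directly. The argument uses $q\ge2$ in Lemma~\ref{lem:scalar}, so it does not cover $p>2$.

\appendix

\section{Guarantees at All Times}\label{sec:all}

\begin{proof}[Proof of Proposition~\ref{prop:all}(i)]
Call $t$ a \emph{checkpoint} if the weights that have arrived since the previous checkpoint, including $w_t$, sum to more than $\eps^2/2$. The checkpoints are deterministic, the first is $t=1$, and by Lemma~\ref{lem:weights} there are at most $C=4\eps^{-2}d\log_2(2N)$ of them. Run Algorithm~\ref{alg:main} with $\delta/C$ in place of $\delta$, and change the output only at checkpoints. With probability at least $1-\delta$, the conclusion of Theorem~\ref{thm:main} holds at all of them.

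Fix $T$, let $t\le T$ be the last checkpoint, and let $(A',b')$ consist of rows $t+1,\dots,T$. For $y\in\R^d$ and $\mu=\max_{i\le T}|v_i^\top y|$,
\[
\mu^2\le y^\top M_Ty=\sum_{i\le T}w_i(v_i^\top y)^2\le\mu^{2-p}\norm{A^{(T)}y}_p^p .
\]
Hence $|a_i^\top y|^p\le w_i\mu^p\le w_i\norm{A^{(T)}y}_p^p$ for $i\le T$. Summing over $t<i\le T$ gives $\norm{A'y}_p^p\le\frac{\eps^2}2(\norm{A^{(t)}y}_p^p+\norm{A'y}_p^p)$, and so $\norm{A'y}_p\le\eps\norm{A^{(t)}y}_p$.

Let $\tilde x$ be the output at time $t$, let $x^*$ be optimal at time $T$, and let $R=\norm{A^{(T)}x^*-b^{(T)}}_p$. Since $\norm{A^{(t)}\tilde x-b^{(t)}}_p\le(1+\eps)\norm{A^{(t)}x^*-b^{(t)}}_p$, we have $\norm{A^{(t)}(\tilde x-x^*)}_p\le3R$. Therefore
\[
\norm{A^{(T)}\tilde x-b^{(T)}}_p\le\left(\norm{A^{(t)}\tilde x-b^{(t)}}_p^p+\norm{A'x^*-b'}_p^p\right)^{1/p}+\norm{A'(\tilde x-x^*)}_p\le(1+4\eps)R .
\]
Dividing $\eps$ by a constant gives~\eqref{eqn:prefix}.
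\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:all}(ii)]
Take $d=1$, $n=100^J$ and all $a_i=1$. (For larger $d$, use copies of $e_1$ preceded by the rows $e_2,\dots,e_d$ with labels $0$.) Cut the stream into $J$ blocks ending at the times $T_j=100^j$. Draw independent uniform signs $\theta_1,\dots,\theta_J$. Each label in block $j$ independently equals $\theta_j$ with probability $3/4$ and $-\theta_j$ otherwise.

Let $\bar b_j$ be the average of the first $T_j$ labels. Given the signs, $\theta_j\bar b_j$ has mean at least $0.49$. By Hoeffding's inequality, with probability at least $0.98$ we have $\theta_j\bar b_j\ge0.2$ for all $j$. The squared loss of $x$ at time $T_j$ is $T_j(1-2x\bar b_j+x^2)$. Its minimum is then at most $0.96\,T_j$, while its value is at least $T_j$ if $\theta_jx\le0$. As $1.01^2\cdot0.96<1$, a correct output at time $T_j$ has sign $\theta_j$.

Suppose that for every $b$, with probability at least $3/4$, an algorithm makes at most $Q$ queries and is correct at all times. If we deny it any further queries, it still recovers all the signs with probability at least $0.73$. Condition on its coins and on the labels it has read, $Q_j$ of which lie in block $j$. The signs remain independent, and the posterior odds in favour of either value of $\theta_j$ are at most $3^{Q_j}$. All guesses are therefore right with probability at most
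\[
\prod_j\left(1-\tfrac12\,3^{-Q_j}\right)\le\exp\Bigl(-\tfrac12\sum_j3^{-Q_j}\Bigr)\le\exp\left(-\tfrac J2\,3^{-Q/J}\right),
\]
where the last step uses convexity. Since $0.73>e^{-1/2}$, we conclude that $Q\ge J\log_3J$.
\end{proof}

\end{document}
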